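# A Direct Proof of the Soundness Criterion for Answer Subsumption

Claude

*Autonomous unpublished manuscript*

## Abstract

Answer subsumption lets a tabled logic program store an aggregate of its answers in place of the answers themselves. Aggregating greedily, during evaluation, may change the result. Vandenbroucke, Piróg, Desouter and Schrijvers gave a criterion that rules this out for definite programs with answers in a complete lattice: aggregating before an inference step must never alter the aggregate after it. Their proof uses a Galois adjoint, a monotonicity theorem for the greedy operator, and fixed-point fusion.

This paper proves the same theorem, under the same hypotheses, without those three ingredients. Under the criterion, the interpretations that aggregate to a given greedy fixed point are closed under non-empty unions and under inference. Their union is therefore a model, and so contains the least model. The argument needs no iteration, continuity or termination assumption.

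*Keywords:* tabling, answer subsumption, lattice, least fixed point, Prolog

## 1 Introduction

A tabled predicate often has many answers of which only the best one matters. For example, the following program computes the capacity of the widest route from `a` to each node of a network.

```prolog
:- table w(index,max).
w(a,9).
w(Y,C) :- w(X,C1), pipe(X,Y,C2), C is min(C1,C2).
pipe(a,b,5). pipe(b,c,7). pipe(a,c,2). pipe(c,a,4).
```

The `max` mode permits the engine to forget `w(c,2)` once it has found `w(c,5)`. This is harmless, since every consequence of the weaker answer is matched or beaten by a consequence of the stronger one. Other programs are less forgiving.

```prolog
:- table q(max).
q(1). q(2).
q(3) :- q(X), X < 2.
```

The largest answer is `q(3)`, but an evaluation that discards `q(1)` in favour of `q(2)` never finds it.

Vandenbroucke et al. (2016) explain the difference. Let $T_P$ perform one inference step of a definite program $P$. Let $\alpha$ aggregate a set of atoms into a table with entries in a complete lattice, and let $\rho$ read a table back as a set of atoms, without loss. Their main result is that, if

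$$\alpha\circ T_P=\alpha\circ T_P\circ\rho\circ\alpha,$$

then the greedy operator $\alpha\circ T_P\circ\rho$ has a least fixed point, which is the table obtained by deriving all answers first and aggregating afterwards.

Their proof has four stages. It shows that the greedy operator is monotone, applies the Knaster–Tarski theorem to the lattice of tables, obtains an upper Galois adjoint of $\alpha$, and invokes the fixed-point fusion theorem.

This paper replaces the four stages by one observation: if a table is a greedy fixed point, then the criterion prevents inference from leaving the largest interpretation with that table. The only fixed-point theorem we need is the one that defines the meaning of the program. The argument covers both the greedy strategy and the generalised semantics of Vandenbroucke et al. Its ingredients are classical, and Section 5 compares it with related proofs from abstract interpretation and Datalog.

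## 2 Background: Fixed Points and Aggregates

Like the original theorem, ours concerns a single stratum. Thus $P$ is a definite program, whose ground clauses may be infinite in number. Built-ins are evaluated during grounding, and the results of lower strata appear as facts.

### 2.1 Least Fixed-Point Semantics

Let $H_P$ be the set of ground atoms. Its subsets are called *interpretations*. The *immediate consequence operator* is the monotone function

$$T_P(I)=\{B_0\mid B_0\leftarrow B_1,\dots,B_n\text{ is a ground clause of }P\text{ and }B_1,\dots,B_n\in I\}.$$

The meaning of $P$ is the least fixed point of $T_P$, supplied by the following standard fact (Tarski 1955). Appendix A.1 recalls its proof.

**Theorem 2.1 (Knaster–Tarski for sets).** *Every monotone function $F:\mathcal P(H_P)\to\mathcal P(H_P)$ has a fixed point $\mathsf{lfp}(F)$ that is contained in every $I$ with $F(I)\subseteq I$.*

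### 2.2 Aggregation

Given a complete lattice $L$ and a function $\eta:H_P\to L$, the *aggregate* of an interpretation $I$ is

$$\alpha(I)=\bigvee_{a\in I}\eta(a).$$

Vandenbroucke et al. write $[\eta]$ for $\alpha$. This function is monotone, and regrouping the join gives

$$\alpha\Big(\bigcup_j I_j\Big)=\bigvee_j\alpha(I_j). \tag{1}$$

We say that $\eta$ *generates* $L$ if every element of $L$ is the aggregate of some interpretation.

## 3 Answer Subsumption Semantics

This section recalls the semantics of Vandenbroucke et al. in its most general form, for arbitrary lattices (their Section 3.3).

### 3.1 Tables

A ground atom $p(\boldsymbol X,x)$ consists of a *key* $(p,\boldsymbol X)$ and an *output* $x$. Outputs are interpreted in a complete lattice $V$, whose least element $\bot$ marks the absence of an answer. Let $U_P^\bot$ be the set of ground terms together with an extra element $\bot$. Each predicate $p$ comes with two $\bot$-preserving functions

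$$\lceil-\rceil_p:U_P^\bot\to V,\qquad \lfloor-\rfloor_p:V\to U_P^\bot,\qquad\text{such that }\lceil\lfloor v\rfloor_p\rceil_p=v.$$

In particular, $\lfloor v\rfloor_p$ is a term whenever $v\neq\bot$.

A *table* is a function from keys to $V$. Ordered pointwise, the tables form a complete lattice $L$. The table $\eta(p(\boldsymbol X,x))$ has the entry $\lceil x\rceil_p$ at $(p,\boldsymbol X)$ and $\bot$ elsewhere. This determines $\alpha$ as in Section 2.2. In the other direction, a table $t$ is read back as

$$\rho(t)=\{p(\boldsymbol X,\lfloor t(p,\boldsymbol X)\rfloor_p)\mid t(p,\boldsymbol X)\neq\bot\}.$$

### 3.2 Aggregation as Post-Processing

The join of two answers may be a third answer, with consequences of its own. The *extended* immediate consequence operator accounts for this:

$$\widehat T_P(I)=\bigcup\Big\{\rho\big(\bigvee Y\big)\ \Big|\ Y\text{ is a finite subset of }\eta(T_P(I))\Big\}.$$

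It is monotone, because a larger $I$ admits more sets $Y$. The intended table of the program is $\alpha(\mathsf{lfp}(\widehat T_P))$, and the intended answers are obtained from it by $\rho$.

Unfolding the definitions gives two identities (Appendix A.2):

$$\alpha\circ\rho=\mathrm{id}, \tag{2}$$

$$\alpha\circ\widehat T_P=\alpha\circ T_P. \tag{3}$$

The first says that reading a table back loses nothing. The second says that adding joins of answers leaves their aggregate unchanged.

## 4 Soundness of Answer Subsumption

We first treat an arbitrary operator on aggregates and then specialise to the greedy one.

### 4.1 Generalised Semantics

A *generalised semantics* consists of a complete lattice $L$, a function $\eta:H_P\to L$ that generates it, and a monotone operator $G$ on $L$. It is *correct* if $\mathsf{lfp}(G)=\alpha(\mathsf{lfp}(\widehat T_P))$. Vandenbroucke et al. show that $\alpha\circ\widehat T_P=G\circ\alpha$ implies correctness. This is the case $F=\widehat T_P$ of the following theorem.

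**Theorem 4.1.** *Let $\eta:H_P\to L$ generate the complete lattice $L$. Let $F$ be a monotone operator on interpretations, and let $G:L\to L$ be any function such that*

$$\alpha\circ F=G\circ\alpha. \tag{4}$$

*Then $\alpha(\mathsf{lfp}(F))$ is the least fixed point of $G$.*

*Proof.* Put $M=\mathsf{lfp}(F)$. Then $\alpha(M)$ is a fixed point, since $G(\alpha(M))=\alpha(F(M))=\alpha(M)$.

Let $t$ be any fixed point of $G$, and let $J$ be the union of all interpretations with aggregate $t$. There is at least one such interpretation, so $\alpha(J)=t$ by (1). Hence

$$\alpha(F(J))=G(\alpha(J))=G(t)=t.$$

Thus $F(J)$ is one of the sets whose union is $J$, and so $F(J)\subseteq J$. Theorem 2.1 gives $M\subseteq J$, and therefore $\alpha(M)\le\alpha(J)=t$. ∎

The saving comes from how generation is used. The original proof uses it to establish that $G$ is monotone, which in turn makes Knaster–Tarski and fusion applicable. Here it directly supplies an interpretation with aggregate $t$, and we never compare two values of $G$.

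Monotonicity of $G$ is thus no longer a prerequisite. Since it is part of the original result, we record it too, with a two-line proof in Appendix A.3.

**Theorem 4.2.** *Under the hypotheses of Theorem 4.1, $G$ is monotone.*

### 4.2 Greedy Strategy

A greedy step reads the table, applies the clauses and aggregates at once. It is modelled by the operator $G_P=\alpha\circ T_P\circ\rho$ on tables.

**Theorem 4.3 (Soundness criterion).** *Let $P$ be a definite program, with tables as in Section 3.1. Suppose that*

$$\alpha\circ T_P=\alpha\circ T_P\circ\rho\circ\alpha. \tag{5}$$

*Then $G_P$ is monotone and has a least fixed point, and*

$$\mathsf{lfp}(G_P)=\alpha(\mathsf{lfp}(\widehat T_P))=\alpha(\mathsf{lfp}(T_P)).$$

*Proof.* By (2), $\eta$ generates the lattice of tables. By (3) and (5),

$$\alpha\circ\widehat T_P=\alpha\circ T_P=G_P\circ\alpha.$$

Apply Theorem 4.1 with $F=\widehat T_P$ and with $F=T_P$. Monotonicity is Theorem 4.2. ∎

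The first equality is the theorem of Vandenbroucke et al. The second shows that, for programs satisfying (5), the ordinary least model already yields the intended table.

**Example 1.** The program for `q` shows where the argument breaks when (5) fails. Identify its tables with the chain $\bot<1<2<3$. The operator $G_P$ sends $1$ to $3$ and every other table to $2$, so its only fixed point is $t=2$. The interpretations with this aggregate are $\{\mathtt{q(2)}\}$ and $J=\{\mathtt{q(1)},\mathtt{q(2)}\}$. However, $T_P(J)$ contains $\mathtt{q(3)}$, so it has aggregate $3$ and is not contained in $J$.

**Example 2.** For the widest-route program, take $V=\{\bot<0<\dots<9\}$. Digits represent themselves, and all other outputs are mapped to $\bot$. After evaluating `pipe` and the arithmetic, the ground clauses are $\mathtt{w(a,9)}$ and

$$\mathtt w(y,\min(c,d))\leftarrow\mathtt w(x,c)$$

for every fact $\mathtt{pipe}(x,y,d)$ and digit $c$.

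We check (5) at an interpretation $I$. Put $I'=\rho(\alpha(I))$. As $V$ is a finite chain, $I'\subseteq I$, so $\alpha(T_P(I'))\le\alpha(T_P(I))$. Conversely, suppose a clause fires on $\mathtt w(x,c)\in I$. Then $I'$ contains some $\mathtt w(x,c')$ with $c'\ge c$, and the same pipe yields $\min(c',d)\ge\min(c,d)$. The fact $\mathtt{w(a,9)}$ is derived from both $I$ and $I'$. Hence the aggregates agree, and Theorem 4.3 applies.

## 5 Related Work

The semantics, the criterion and the theorem are due to Vandenbroucke et al. (2016). The observation that $\alpha(\mathsf{lfp}(F))$ is a fixed point of $G$ is standard. So is bounding a least fixed point by a set closed under the operator, a method known as Park induction. The proofs differ in what they need in order to show that the fixed point is least.

**Fixed-Point Fusion.** The fusion theorem (Backhouse 2002) takes an upper adjoint $\gamma$ of $\alpha$. For a fixed point $t$ of $G$, its usual proof applies monotonicity of $G$ to the inequality $\alpha(\gamma(t))\le t$, and then moves the result back across the adjunction. Monotonicity cannot be dropped from that theorem (Appendix B.1). It is not automatic for greedy operators either, as Example 1 shows, so this route has to prove it first. In return, fusion handles maps $\alpha$ that are not surjective. Our argument does not, but surjectivity is part of the definition of a generalised semantics.

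**Abstract Interpretation.** Equation (4) is a completeness condition, and its consequence for least fixed points goes back to Cousot and Cousot (1979, Theorem 7.1.0.4). The closest relative of our proof is the formulation by closure operators (Giacobazzi et al. 2000; Bonchi et al. 2018, Lemma 5.1 and Theorem 5.3). To apply it here, one constructs the Galois insertion, identifies tables with closed interpretations, and identifies $G$ with the best approximation $\alpha\circ F\circ\gamma$.

Our set $J$ coincides with the closed interpretation $\gamma(t)$, and the idea of representing a class by its join also appears in Cousot and Cousot (1979). Likewise, lifting abstract pre-fixed points to concrete ones underlies the Tarskian transfer theorem of Cousot (2002). Our simplification is to obtain $F(J)\subseteq J$ from membership of $F(J)$ in the class, so that the surrounding constructions become unnecessary. Appendix B.2 shows that the argument still applies when they are unavailable.

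**Aggregates in Datalog.** Zaniolo et al. (2017) study the analogue of (5) under the name *pre-mappability*. Assuming that the iteration stops after finitely many steps, they show by induction that greedy evaluation gives the intended result. A second iteration shows that this result is a minimal fixed point. The FGH-rule of Wang et al. (2022) has the form (4) and matches two iterations step by step. To obtain Theorem 4.3 in this way, one must also pass to the limit, for instance by proving that $\widehat T_P$ is continuous and using Kleene's theorem. Our proof has neither the inductions nor the limit step.

## 6 Conclusion and Future Work

The soundness criterion for answer subsumption follows directly from the fact that the least model lies below every model. Under the criterion, each greedy fixed point provides a model, namely the union of all interpretations that aggregate to it.

The proof of Theorem 4.1 uses (4) only at $\mathsf{lfp}(F)$ and at one interpretation for each fixed point of $G$. It would be useful to know whether this weaker requirement can be checked automatically for practical classes of programs.

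## Appendix A Proofs and Calculations

### A.1 Proof of Theorem 2.1

Let $M$ be the intersection of all $I$ with $F(I)\subseteq I$; the set $H_P$ is one of them. For each such $I$ we have $F(M)\subseteq F(I)\subseteq I$, so $F(M)\subseteq M$. Then $F(F(M))\subseteq F(M)$, so $F(M)$ takes part in the intersection and $M\subseteq F(M)$. ∎

### A.2 The Identities (2) and (3)

The original proof relies on these facts as well: it states (3) without proof, and it needs the lattice of tables to be generated by $\eta$.

For (2), fix a table $t$ and a key $k=(p,\boldsymbol X)$. Only atoms with key $k$ contribute to the entry of $\alpha(\rho(t))$ at $k$. If $t(k)=\bot$, then $\rho(t)$ has no such atom, and the entry is $\bot$. Otherwise it has exactly one, and the entry is $\lceil\lfloor t(k)\rfloor_p\rceil_p=t(k)$.

For (3), let $Y$ range over the finite subsets of $S=\eta(T_P(I))$. By (1), (2) and the fact that these subsets cover $S$,

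$$\alpha(\widehat T_P(I))=\bigvee_Y\alpha\Big(\rho\big(\bigvee Y\big)\Big)=\bigvee_Y\bigvee Y=\bigvee S=\alpha(T_P(I)).\qquad∎$$

### A.3 Proof of Theorem 4.2

This is the argument of Vandenbroucke et al., with their nested pair of interpretations made explicit. Given $s\le t$, choose $I$ and $I'$ with $\alpha(I)=s$ and $\alpha(I')=t$. Then $\alpha(I\cup I')=t$ by (1), so

$$G(s)=\alpha(F(I))\le\alpha(F(I\cup I'))=G(t).\qquad∎$$

## Appendix B Additional Examples

These examples support the comparison in Section 5. No proof above depends on them.

### B.1 Fusion Needs Monotonicity

Let $h$ be the inclusion of the chain $\{0,2\}$ in the chain $\{0,1,2\}$. It has an upper adjoint, which sends $0$ and $1$ to $0$, and $2$ to $2$. Let $f$ be constantly $2$ on the smaller chain, and define $g$ on the larger one by $g(0)=g(2)=2$ and $g(1)=1$. Then $h\circ f=g\circ h$, but

$$\mathsf{lfp}(g)=1\neq2=h(\mathsf{lfp}(f)).$$

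The fusion theorem as printed by Vandenbroucke et al. (their Theorem 4.1) must therefore be read with monotonicity among its hypotheses. Their application is unaffected, since their operators are monotone.

### B.2 The Direct Argument Needs Less

Besides (4), the proof of Theorem 4.1 uses two properties of $\alpha$: it is monotone, and each fixed point of $G$ has a largest preimage. Consider the following map from the subsets of $\{a,b,c\}$ to the chain $\{0,\dots,6\}$.

| $I$ | $\emptyset$ | $\{c\}$ | $\{a\}$ | $\{b\}$ | $\{a,c\}$ | $\{b,c\}$ | $\{a,b\}$ | $\{a,b,c\}$ |
|---|---|---|---|---|---|---|---|---|
| $\alpha(I)$ | 0 | 0 | 1 | 2 | 3 | 4 | 5 | 6 |

It is not an aggregate in the sense of Section 2.2, but it is monotone and every value has a largest preimage. Let $F$ exchange $a$ with $b$. Let $G$ exchange $1$ with $2$ and $3$ with $4$, fixing the other values. Then $F$ is monotone and (4) holds, so the argument applies. Nevertheless:

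- $G$ is not monotone.
- $\alpha$ has no upper adjoint, because there is no largest $I$ with $\alpha(I)\le2$.
- Passing to the largest set with the same value is not a closure operator. It sends $\emptyset$ to $\{c\}$ and $\{a\}$ to $\{a\}$, so it is not monotone.
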